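# The Best Expert Without Tail Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the lower bound of Chen and Ding on the gap between an online predictor and the best of $n\ge 2$ experts, with the same constants and the same condition on the number of rounds. The proof replaces the binomial tail probability by a truncated mean, which telescopes to a single binomial coefficient. The only result quoted is Wallis' product.

**Key words.** Online prediction, expert advice, lower bound, truncated mean.

## 1 Introduction

In *online prediction using expert advice*, a predictor and $n$ experts guess the terms of a sequence $\sigma\in\{0,1\}^\ell$ one at a time, and the predictor tries to do almost as well as the best expert. We work in the model of Chen and Ding [3].

**Assumption 1.1** *The predictions of the experts form a list $\Gamma=(\gamma_1,\dots,\gamma_n)$ of sequences in $\{0,1\}^\ell$. A strategy $\mathcal A$ chooses its $j$th prediction $\tau_j\in[0,1]$ as a function of $\ell$, all of $\Gamma$, and $\sigma_1,\dots,\sigma_{j-1}$.*

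The *loss* of a sequence $y$ of predictions is $L(y,\sigma)=\sum_{j=1}^{\ell}|y_j-\sigma_j|$, and the *gap* of $\mathcal A$ is

$$G_{\mathcal A}(n,\ell)=\max_{\sigma,\Gamma}\Big(L(\tau,\sigma)-\min_{i}L(\gamma_i,\sigma)\Big).$$

Cesa-Bianchi et al. [1] showed that the smallest possible gap is asymptotic to $\sqrt{(\ell/2)\ln n}$ when first $\ell$ and then $n$ tends to infinity. The main theorem of [3], which we reprove here, gives a lower bound for finite $n$ and $\ell$.

**Theorem 1.1 (Chen and Ding)** *Let $\mathcal A$ be a strategy as in Assumption 1.1, let $n\ge2$ be an integer, and let $\epsilon\in[0,1]$. Suppose that*

$$\ell\ \ge\ \sqrt{\pi/8}\,\big((\ln n)^2+8\big)\big(\sqrt{2\ln n}+1\big)\,n^{1-\epsilon}. \tag{1.1}$$

*Then*

$$G_{\mathcal A}(n,\ell)\ \ge\ \left(\sqrt{\frac{(1-\epsilon)\ell\ln n}{2}}-\frac12\right)\big(1-\delta^n-(1-\delta)^n\big), \tag{1.2}$$

*where*

$$\delta=\frac{1}{\sqrt{2\pi}\,(\sqrt{2\ln n}+1)\,n^{1-\epsilon}}-\frac{(\ln n)^2+8}{4\ell}.$$

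Throughout the paper, $W$ is a sum of $\ell$ independent fair $\pm1$ signs. Following [1], one bounds the gap from below by half the expected maximum of $n$ independent copies of $W$. The proofs of explicit bounds with the optimal leading constant that we know then estimate the tail $P(W\ge x)$, and this is their hard step.

Chen and Ding carry out this step with Stirling's formula, a comparison of sums with normal integrals for each parity of $\ell$, a bound on the normal tail, and several numerically checked inequalities. Orabona and Pál [8] obtain a bound of a different form in the wider range $\ell\ge7$, $2\le n\le e^{\ell/3}$. They quote McKay's binomial tail inequality [7] and combine it with Stirling's formula and a bound on Mills' ratio. In related work on the maximum of the absolute values, Chang [2] relies on the tail inequality of Zubkov and Serov [10].

We remove this step altogether. In place of the tail we use the *truncated mean*

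$$M(x)=E\big[W\,\mathbf 1_{\{W\ge x\}}\big].$$

For $x>0$, the inequality $M(x)\ge x\delta$ is weaker than $P(W\ge x)\ge\delta$. Nevertheless, by concavity, it gives exactly the same lower bound on the gap. It is also much easier to verify, because $M(x)$ has a closed form. Neither Stirling's formula nor the normal distribution function is needed.

The same argument gives the following bound, which applies to much shorter sequences than (1.1) allows.

**Theorem 1.2** *Let $\mathcal A$ be a strategy as in Assumption 1.1. If $n\ge2$, $t\ge1$, and $\ell\ge(t^4+2)/4$, then*

$$G_{\mathcal A}(n,\ell)\ge\frac{t\sqrt\ell-1}{2}\,\big(1-d^n-(1-d)^n\big),\qquad\text{where}\quad d=\frac{e^{-t^2/2}}{\sqrt{2\pi}\,t}\left(1-\frac{t^4+2}{4\ell}\right).$$

For instance, if $t=\sqrt{2(1-\epsilon)\ln n}\ge1$ with $\epsilon\in[0,1]$, then $\ell\ge(\ln n)^2+1/2$ is enough.

**Remarks on the sources of the proof.**

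(a) Lemma 3.1 is not new. The use of random experts comes from [1], and the formula is an integral form of Lemmas 3.2 and 3.3 of [3]. We prove it in full.

(b) The closed form for $M$ goes back to de Moivre; see Diaconis and Zabell [4]. The same binomial coefficient appears in McKay's inequality, and Pelekis [9] uses tail conditional means to bound binomial tails. Estimating a binomial coefficient by successive ratios from the center is also classical [5, Chapter VII].

(c) Comparing an expected maximum with a tail mean through concavity is a familiar idea in the theory of risk measures; see, for example, [6]. Our contribution is to use it, in the form of Lemma 3.2, together with de Moivre's formula, so that no tail has to be estimated.

Section 2 records two classical formulas. Theorem 1.1 is proved in Section 3, and Theorem 1.2 in Section 4.

## 2 Preliminaries

The first formula comes from Wallis' product, $\prod_{i\ge1}\big(1-\frac1{4i^2}\big)=\frac2\pi$.

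**Lemma 2.1 (Wallis)** *For each integer $m\ge0$, the number $c_m=4^{-m}\binom{2m}{m}$ satisfies $(2m+1)c_m^2\ge2/\pi$.*

**Proof.** Since $c_m=\prod_{i=1}^m\frac{2i-1}{2i}$, we have $(2m+1)c_m^2=\prod_{i=1}^m\big(1-\frac1{4i^2}\big)$. These partial products decrease to $2/\pi$. ∎

**Lemma 2.2 (de Moivre)** *For $k=1,\dots,\ell$, we have $M(2k-\ell)=\ell\,2^{-\ell}\binom{\ell-1}{k-1}$.*

**Proof.** By definition, $M(2k-\ell)=2^{-\ell}\sum_{i=k}^{\ell}(2i-\ell)\binom\ell i$. The sum telescopes, because

$$(2i-\ell)\binom\ell i=i\binom\ell i-(\ell-i)\binom\ell i=\ell\binom{\ell-1}{i-1}-\ell\binom{\ell-1}{i}.\qquad∎$$

## 3 Proving Theorem 1.1

Fix $n\ge2$, $\ell\ge1$, and a strategy $\mathcal A$ as in Assumption 1.1. Let

$$h(p)=1-p^n-(1-p)^n.$$

On $[0,1]$, this function is concave and symmetric about $1/2$, and $h(0)=0$. Hence it is nonnegative and nondecreasing on $[0,1/2]$. By the symmetry of $W$, that interval contains $P(W>s)$ for every $s>0$.

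**Lemma 3.1** *We have*

$$G_{\mathcal A}(n,\ell)\ge\frac12\int_0^\infty h\big(P(W>s)\big)\,ds. \tag{3.1}$$

*In particular, $G_{\mathcal A}(n,\ell)\ge0$.*

**Proof.** Choose all terms of $\sigma$ and $\Gamma$ by independent fair coins. Since $\sigma_j$ is independent of $\tau_j$, the expected loss of the predictor is $\ell/2$. The variables $W_i=\ell-2L(\gamma_i,\sigma)$ are independent copies of $W$ given any value of $\sigma$, and so also unconditionally. Put $Z=\max_iW_i$. A maximum is at least an average, so $G_{\mathcal A}(n,\ell)\ge\frac12E[Z]$.

For $s>0$, let $p=P(W>s)=P(W<-s)$. Then

$$P(Z>s)-P(Z<-s)=1-(1-p)^n-p^n=h(p).$$

The integral of the left side over $s>0$ is $E[Z]$. ∎

The next lemma is the reason that no tail estimate is needed.

**Lemma 3.2** *If $x>0$, $0<d\le1/2$, and $M(x)\ge xd$, then $G_{\mathcal A}(n,\ell)\ge\frac x2\,h(d)$.*

**Proof.** If $P(W\ge x)\ge d$, then the integrand in (3.1) is at least $h(d)$ for $0<s<x$, and we are done.

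Otherwise, $q(s)=P(W>s\text{ and }W\ge x)$ lies in $[0,d]$ for every $s>0$. By monotonicity, and then by concavity and $h(0)=0$,

$$h\big(P(W>s)\big)\ge h(q(s))\ge\frac{h(d)}{d}\,q(s).$$

Since $\int_0^\infty q(s)\,ds=M(x)\ge xd$, the result again follows from (3.1). ∎

It remains to estimate $M$.

**Lemma 3.3** *If $x=t\sqrt\ell-1>0$, then*

$$M(x)\ge\sqrt{\frac{\ell}{2\pi}}\;e^{-t^2/2}\left(1-\frac{t^4+2}{4\ell}\right).$$

**Proof.** Since $M(x)\ge0$, we may assume that $t^4<4\ell$. Let $J$ be the set of integers $j\equiv\ell\pmod 2$ with $0<j<x$, and put $u_j=j/\ell$. Summing $4j=(j+1)^2-(j-1)^2$ over $J$ gives $4\sum_{j\in J}j\le(x+1)^2=t^2\ell$. Also, $u_j^2\le t^2/\ell$ for $j\in J$. Thus

$$\sum_{j\in J}u_j\le\frac{t^2}{4}\qquad\text{and}\qquad\sum_{j\in J}u_j^3\le\frac{t^4}{4\ell}<1. \tag{3.2}$$

In particular, every $j\in J$ is less than $\ell$.

Let $m=\lfloor\ell/2\rfloor$. The least positive value of $W$ is $2(m+1)-\ell$. By Lemma 2.2, the value of $M$ there is $\ell\,2^{-\ell}\binom{\ell-1}{m}=\frac\ell2c_m$; for even $\ell$, this uses $\binom{2m}{m}=2\binom{2m-1}{m}$. For $j=2k-\ell\in J$, the same lemma gives

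$$\frac{M(j+2)}{M(j)}=\frac{\ell-k}{k}=\frac{1-u_j}{1+u_j}.$$

Multiplying these ratios takes us to the least value of $W$ that is at least $x$. Therefore

$$M(x)=\frac\ell2\,c_m\prod_{j\in J}\frac{1-u_j}{1+u_j}. \tag{3.3}$$

We now bound the factors. By Lemma 2.1 and $2m\le\ell$,

$$\frac\ell2\,c_m\ge\sqrt{\frac{\ell}{2\pi}}\left(1+\frac1\ell\right)^{-1/2}\ge\sqrt{\frac{\ell}{2\pi}}\left(1-\frac1{2\ell}\right).$$

For $0\le u\le1$, the power series of $e^{2u}$ shows that

$$\frac{1-u}{1+u}=\frac{1-u^3}{1+2u+2u^2+u^3}\ge e^{-2u}(1-u^3).$$

Substitute these bounds in (3.3), and use $\prod(1-y_i)\ge1-\sum y_i$, which holds for $y_i\in[0,1]$. Together with (3.2), this gives

$$M(x)\ge\sqrt{\frac{\ell}{2\pi}}\;e^{-t^2/2}\left(1-\frac1{2\ell}\right)\prod_{j\in J}(1-u_j^3)\ge\sqrt{\frac{\ell}{2\pi}}\;e^{-t^2/2}\left(1-\frac1{2\ell}-\frac{t^4}{4\ell}\right).\qquad∎$$

**Proof of Theorem 1.1.** Put

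$$t=\sqrt{2(1-\epsilon)\ln n},\qquad x=t\sqrt\ell-1,\qquad b=\sqrt{2\ln n}+1,\qquad a=\frac{e^{-t^2/2}}{\sqrt{2\pi}\,b}.$$

Then $\delta=a-((\ln n)^2+8)/(4\ell)$, condition (1.1) says exactly that $\delta\ge0$, and the right side of (1.2) is $\frac x2h(\delta)$. Since $b>2$, we have $\delta<a<1/4$.

If $x\le0$ or $\delta=0$, then (1.2) follows from $G_{\mathcal A}(n,\ell)\ge0$. Otherwise $0<x\le b\sqrt\ell$, and Lemma 3.3 gives

$$\frac{M(x)}{x}\ge\frac{M(x)}{b\sqrt\ell}\ge a-\frac{a(t^4+2)}{4\ell}\ge a-\frac{(\ln n)^2+1/2}{4\ell}\ge\delta,$$

where we used $a<1/4$ and $t^4\le4(\ln n)^2$. Now Lemma 3.2, with $d=\delta$, gives (1.2). ∎

## 4 Proving Theorem 1.2

**Proof of Theorem 1.2.** Put $x=t\sqrt\ell-1$. The hypotheses give $x\ge0$ and $0\le d\le1/\sqrt{2\pi}<1/2$. If $xd=0$, the claimed bound is zero, and Lemma 3.1 applies. Otherwise Lemma 3.3 gives $M(x)\ge t\sqrt\ell\,d\ge xd$, and Lemma 3.2 applies. ∎
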